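# Data Summarization beyond Trimming: Non-monotone Two-Stage Submodular Maximization with Exact Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage submodular maximization, a ground set of $n$ items is reduced to a summary of $l$ items, from which each user selects at most $k$. The existing algorithm for non-monotone utilities depends on the words "at most", because it trims harmful items from each selection. We ask what can be achieved when every user must take exactly $k$ items. For $1\ll l\ll n$, we show that the worst-case fraction of the optimal value that survives is $(1-\frac{k}{2l})^2$. A polynomial-time algorithm attains this fraction whenever $l\le 5k/4$, and attains $1/4$ for all $k$. Both guarantees are best possible regardless of running time. Against the optimum of the exact-size problem itself, we obtain a constant ratio for all sizes, and a ratio of at least $4/9-\epsilon$ when $k$ and $l-k$ are large.

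## 1. Introduction

A data summary often has to serve many users, each of whom values sets of items by their own submodular function. Balkanski et al. (2016) modeled this as a two-stage problem: first keep $l$ of the $n$ items, then let each user select at most $k$ of those. Tang (2023) gave the first constant-factor algorithm for non-monotone utilities, with ratio $1/(2e)$. Its trimming phase deletes items of negative marginal value, so a user may end up with far fewer than $k$ items. However, many applications have a fixed number of slots to fill, such as a page that displays $k$ products. Filling the empty slots is harmless for monotone utilities. For non-monotone utilities, filling them at random from the summary guarantees only a $1-k/l$ fraction of the value, and a summary that is optimal with trimming can be worthless without it.

We determine how much is lost when trimming is forbidden. If the summary is chosen with this restriction in mind, the worst-case surviving fraction is $(1-\frac{k}{2l})^2+o(1)$ as $l$ and $n/l$ grow. Our algorithm attains this fraction when $l\le 5k/4$, so in this range the restriction to polynomial time costs nothing in the worst case. For every $k$ it obtains, asymptotically, at least $1/4$ of the optimum with trimming. Against the exact-size optimum, its ratio is always at least $2/9-\epsilon$. When $k$ and $l-k$ are large, or when $l=k$, the ratio is within $\epsilon$ of
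$$\rho=\frac{4\lambda}{(1+2\lambda)^2}\in\Big[\frac49,\frac12\Big],\qquad\text{where }\lambda=\max\Big\{\frac kn,\,1-\frac kn\Big\}.\tag{1}$$

### 1.1. Related Work

For non-monotone maximization under a down-closed constraint, the ratio $0.401$ of Buchbinder and Feldman (2024) was recently raised to $4/9$ by Aggarwal and Lu (2026), who also give geometry-dependent refinements, and to $2\sqrt3-3$ by Aggarwal and Du (2026). A later preprint (arXiv:2612.50790) reports the optimal threshold. Aggarwal and Lu show that ratio $0.4705$ requires exponentially many value queries, even under a cardinality constraint.

Exact size is not a down-closed constraint. For one function and exactly $k$ items, Buchbinder et al. (2014) obtain $0.356$ in general, as well as the ratio $\big(1+\frac{n}{2\sqrt{k(n-k)}}\big)^{-1}-o(1)$. One can also pad the output of an $\alpha$-approximation for at most $k$ items, complementing the function if $k>n/2$, which gives $\alpha\lambda$. Both bounds are below $0.41$ at $k=0.135n$. The ratio (1) exceeds the first bound whenever $k\ne n/2$, and exceeds the second unless $k/n$ is within about $0.04$ of $0$ or $1$.

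The closest work to ours is Tang (2023). The earlier two-stage algorithms (Balkanski et al. 2016, Stan et al. 2017, Mitrovic et al. 2018) assume monotonicity. Kuhnle (2026) prunes the ground set of a single non-monotone function, again allowing selections smaller than $k$.

We build on several known techniques. The constant $4/9$ is that of Aggarwal and Lu, and we follow the approach of combining a linear upper bound with online learning (see also Pedramfar and Aggarwal 2024). Our Lemma 1 is an inequality of this kind, proved by the double-greedy argument of Buchbinder et al. (2012). Lemma 3 adapts the correlation argument for contention resolution of Chekuri et al. (2014). For $k=l$, the existence of a solution retaining about $1/4$ follows from the random-half bound of Feige et al. (2011). Our contribution is to use the freedom in Lemma 1 to meet all the size constraints inside one common summary, and to show that the resulting loss is tight.

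## 2. Problem Formulation

We are given a set $\Omega$ of $n$ items, integers $1\le k\le l\le n$ with $k<n$, and value oracles for submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb R_{\ge0}$. For a summary $S$ of size $l$, let
$$F(S)=\sum_{i\in[m]}\max_{A\subseteq S:\,|A|\le k}f_i(A),\qquad G(S)=\sum_{i\in[m]}\max_{A\subseteq S:\,|A|=k}f_i(A).$$
Let $O$ and $O^*$ be summaries of size $l$ that maximize $F$ and $G$, respectively. Thus $F(O)$ is the usual two-stage optimum, and $G(O^*)\le F(O)$. A *solution* consists of a set $S$ of size $l$ and sets $T_1,\dots,T_m\subseteq S$ of size exactly $k$. Its value is $\sum_i f_i(T_i)$. We write
$$d=l-k,\qquad h=\min\{k,d\},\qquad \nu=\min\{l,n-l\}.$$

For $x\in[0,1]^\Omega$, let $|x|$ be the sum of its coordinates. Scalar functions, $\vee$ (maximum) and $\wedge$ (minimum) act on vectors coordinatewise. The multilinear extension $\hat f(x)$ is the expected value of $f$ on a set containing each item $e$ independently with probability $x_e$. If $f$ is submodular, the partial derivatives of $\hat f$ are non-increasing.

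We use the following fact throughout. It is Lemma 2.2 of Buchbinder et al. (2014), applied to $X\mapsto f(A\cup X)$ and $X\mapsto f(A\setminus X)$.

**Fact 1.** *Let $f$ be non-negative and submodular, and let $A$ be a fixed set. If a random set $X$ contains each item with probability at most $p$, not necessarily independently, then $\mathbb E[f(A\cup X)]$ and $\mathbb E[f(A\setminus X)]$ are both at least $(1-p)f(A)$.*

## 3. Algorithm Design and Analysis

The algorithm maintains a fractional guess of an optimal solution. Let $\mathcal P_\le$ be the polytope of tuples $\mathbf x=(x,x^1,\dots,x^m)$ with
$$0\le x^i\le x\le \mathbf 1,\qquad |x|=l,\qquad |x^i|\le k\quad(i\in[m]),$$
and let $\mathcal P_=$ be its face on which $|x^i|=k$ for all $i$. A guess is not rounded directly. It is first converted into other vectors, which either have high value or reveal a direction in which the guess should move. The following lemma leaves an interval of choices for each converted coordinate.

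**Lemma 1.** *Let $f$ be non-negative and submodular, and let $\lambda,\mu>0$ satisfy $\lambda\mu\ge1/4$. For every $x\in[0,1]^\Omega$, the intervals*
$$\frac{x_e}{\lambda+x_e}\le z_e\le\frac{x_e+\mu}{1+\lambda+\mu}\qquad(e\in\Omega)\tag{2}$$
*are non-empty. For every $z$ satisfying (2), there is a vector $v$ such that, with $C=1+\lambda+\mu$,*
$$f(A)\le C\hat f(z)+\langle v,\mathbf 1_A-x\rangle\qquad\text{for all }A\subseteq\Omega.\tag{3}$$
*Moreover, $O(n)$ queries give an unbiased estimate of $v$ whose entries have absolute value at most $\max_Af(A)$.*

*Proof:* The expression $(x_e+t)/(1+\lambda+t)$ increases with $t\ge0$. It equals $x_e/(\lambda+x_e)$ at $t=x_e(1-x_e)/\lambda\le\mu$. Hence the intervals are non-empty, and we can write
$$z_e=\frac{x_e+\mu_e}{1+\lambda+\mu_e}\qquad\text{with }0\le\mu_e\le\mu.$$
Number the items so that $\mu_1\le\dots\le\mu_n$. Let $L_j$, $H_j$ and $U_j$ be the values of $\hat f$ at the vectors that agree with $z$ on the first $j$ coordinates and with $\mathbf 0$, $\mathbf 1_A$ and $\mathbf 1$, respectively, on the rest. Define
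$$a_j=\partial_j\hat f(z_1,\dots,z_{j-1},0,\dots,0),\qquad b_j=-\partial_j\hat f(z_1,\dots,z_{j-1},1,\dots,1),$$
and $v_j=(1-z_j)a_j-z_jb_j$. Each $v_j$ is a convex combination of two expected marginal values, so sampling these gives the required estimate.

By submodularity, $a_j+b_j\ge0$. Also, $H_{j-1}-H_j$ is at most $(1-z_j)a_j$ if $j\in A$, and at most $z_jb_j$ otherwise. Summing over $j$ gives
$$f(A)-\hat f(z)\le\langle v,\mathbf 1_A-x\rangle+\sum_j\big[x_j(1-z_j)a_j+(1-x_j)z_jb_j\big].\tag{4}$$
The definition of $\mu_j$ and the left inequality in (2) give
$$c_j:=\lambda z_j-x_j(1-z_j)=\mu_j(1-z_j)-(1-x_j)z_j\ge0.$$
Adding $c_j(a_j+b_j)\ge0$ to the $j$-th term, we bound the sum in (4) by
$$\sum_j\big[\lambda z_ja_j+\mu_j(1-z_j)b_j\big]=\lambda(L_n-L_0)+\sum_j\mu_j(U_j-U_{j-1})\le(\lambda+\mu)\hat f(z).$$
The last step is summation by parts. It uses that the $\mu_j$ are non-decreasing, that $L_0$ and all $U_j$ are non-negative, and that $L_n=U_n=\hat f(z)$. $\Box$

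A *$C$-plan* on $\mathcal P\in\{\mathcal P_\le,\mathcal P_=\}$ is a polynomial-time rule that maps each $\mathbf x\in\mathcal P$ to vectors $s,z^1,\dots,z^m\in[0,1]^\Omega$ with
$$z^i\le s,\qquad |z^i|=k,\qquad |s|=l,\tag{5}$$
such that each triple $(f_i,x^i,z^i)$ satisfies (3) for a vector $v^i$ that can be estimated as in Lemma 1.

Given a plan, **Exact-Summary** (Algorithm 1) improves its guess by projected gradient ascent. It then rounds the planned vectors with shared random thresholds, and corrects the sizes with **Resize** (Algorithm 2). For an accuracy $\epsilon\in(0,1)$, it uses the parameters
$$M'=\max_i\Big(f_i(\emptyset)+\sum_ef_i(\{e\})\Big),\qquad K=\Big\lceil\Big(\frac{4mn^3}{\epsilon}\Big)^2\Big\rceil,\qquad\eta=\frac{1}{M'}\sqrt{\frac{m+1}{mK}}.$$
We assume $M'>0$, since otherwise every $f_i$ is zero.

**Algorithm 1: Exact-Summary**

1. Choose any $\mathbf x\in\mathcal P$, and draw $\tau$ uniformly from $[K]$.
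2. Repeat $\tau-1$ times: apply the plan to $\mathbf x$, sample estimates $\tilde v^i$ of the $v^i$, and replace $\mathbf x$ by the Euclidean projection of $\mathbf x+\eta(0,\tilde v^1,\dots,\tilde v^m)$ onto $\mathcal P$.
3. Apply the plan to $\mathbf x$ to obtain $s,z^1,\dots,z^m$.
4. Draw independent uniform $u_e\in[0,1)$. Set $R\leftarrow\{e:u_e<s_e\}$ and $S\leftarrow\textsf{Resize}(R,l,\Omega)$.
5. For each $i\in[m]$:
   - set $W_i\leftarrow\{e:u_e<z^i_e\}$;
   - set $A_i\leftarrow S\cap W_i$ if $k\le d$, and $A_i\leftarrow S\setminus(R\setminus W_i)$ otherwise;
   - set $T_i\leftarrow\textsf{Resize}(A_i,k,S)$.
6. Return $S,T_1,\dots,T_m$.

**Algorithm 2: Resize$(A,j,B)$**, for $A\subseteq B$ and $j\le|B|$

1. If $|A|\ge j$, return a uniformly random $j$-subset of $A$.
2. Otherwise, return $A$ together with a uniformly random $(j-|A|)$-subset of $B\setminus A$.

### 3.1. Performance analysis

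Exact-Summary makes $O(mnK)$ value queries and solves fewer than $K$ convex quadratic programs. We count arithmetic operations at unit cost. Our first theorem compares its output with the optimum of the problem in which trimming is allowed.

**Theorem 1.** *Suppose $n\ge9l$. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm returns a solution with*
$$\mathbb E\Big[\sum_if_i(T_i)\Big]\ge\big(\gamma-\epsilon-O(l^{-1/3})\big)F(O),$$
*where $\gamma=(1-\frac{k}{2l})^2$ if $l\le5k/4$, and $\gamma=4/15$ otherwise. In particular, $\gamma\ge1/4$ for all $k$.*

We first analyze the ascent and the rounding for an arbitrary plan, and then construct the plan. Write $\mathrm{OPT}=F(O)$ if $\mathcal P=\mathcal P_\le$, and $\mathrm{OPT}=G(O^*)$ if $\mathcal P=\mathcal P_=$.

**Lemma 2.** *With a $C$-plan, the vectors in Step 3 satisfy $\mathbb E[\sum_i\hat f_i(z^i)]\ge(1-\epsilon)\,\mathrm{OPT}/C$.*

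*Proof:* Let $M=\max_{i,A}f_i(A)$. Submodularity and non-negativity give $M\le M'\le2nM$. By Fact 1, resizing a set that attains $M$ to size $k$ within $\Omega$ preserves at least a $1/n$ fraction of its value in expectation. Hence $\mathrm{OPT}\ge M/n$.

Imagine running all $K$ rounds, with iterates $\mathbf x_1,\dots,\mathbf x_K$ and sampled directions $\tilde{\mathbf v}_1,\dots,\tilde{\mathbf v}_K$. The polytope has diameter at most $\Delta=\sqrt{(m+1)n}$, and the directions have norm at most $\Gamma=M'\sqrt{mn}$. Our step size is $\eta=\Delta/(\Gamma\sqrt K)$. The regret bound for projected gradient ascent (Zinkevich 2003) therefore gives, for every $\mathbf x^*\in\mathcal P$,
$$\frac1K\sum_{t=1}^K\langle\tilde{\mathbf v}_t,\mathbf x^*-\mathbf x_t\rangle\le\frac{\Delta\Gamma}{\sqrt K}\le\frac{4mn^3\,\mathrm{OPT}}{\sqrt K}\le\epsilon\,\mathrm{OPT}.$$
Let $\mathbf x^*$ consist of the indicator vectors of an optimal summary and the users' optimal selections. Apply (3) to these selections, sum over $i$, and average over $t$. Each estimate is unbiased given the current iterate, so taking expectations yields $\mathrm{OPT}\le C\,\mathbb E[\sum_i\hat f_i(z^i)]+\epsilon\,\mathrm{OPT}$. $\Box$

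For the rounding, fix vectors satisfying (5) and a user $i$, and omit the index $i$. The cost of correcting the sizes is correlated with $f(W)$. The next lemma bounds the effect of this correlation by that of one extra item.

**Lemma 3.** *Let $N$ be one of $|W|$, $|R|$ and $|R\setminus W|$. If $\psi:\mathbb Z\to\mathbb R_{\ge0}$ is non-decreasing, then*
$$\mathbb E[\psi(N)f(W)]\le\mathbb E[\psi(N+1)]\,\hat f(z).$$
*If $\psi$ is non-increasing, the same holds with $N-1$ in place of $N+1$.*

*Proof:* Let $\Pi$ be $\mathbb E[\psi(N+1)]$ in the first case and $\mathbb E[\psi(N-1)]$ in the second. Given $W$, the variable $N$ is a sum of independent indicators, one per item. (If a conditioning event for an item has probability zero, extend its law consistently with the next sentence.) The indicator of an item of $W$ is $1$ for the first two choices of $N$, and $0$ for the third. Thus $\pi(W)=\mathbb E[\psi(N)\mid W]$ is a monotone set function. Changing one indicator changes $N$ by at most one, so $\mathbb E[\pi(W\cup\{e\})]$ and $\mathbb E[\pi(W\setminus\{e\})]$ are at most $\Pi$.

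Suppose that $\pi$ is non-decreasing. Put $\pi_e=\mathbb E[\pi(W\cup\{e\})]$ and $\pi_0=\mathbb E[\pi(W)]$, and number the items so that $\pi_0\le\pi_1\le\dots\le\pi_n$. Let $L_j=\mathbb E[f(W\cap[j])]$, and let $\Delta_j$ be the marginal value of item $j$ over $W\cap[j-1]$.

The function $\Delta_j$ is non-increasing in $W$. By the inequality of Harris (1960), a non-decreasing and a non-increasing function of independent bits have non-positive covariance. Hence
$$\mathbb E[\pi(W)\mathbf 1_{j\in W}\Delta_j]=z_j\,\mathbb E[\pi(W\cup\{j\})\Delta_j]\le z_j\pi_j\,\mathbb E[\Delta_j]=\pi_j(L_j-L_{j-1}).$$
Since $f(W)=f(\emptyset)+\sum_j\mathbf 1_{j\in W}\Delta_j$ and every $L_j$ is non-negative, summation by parts gives
$$\mathbb E[\pi(W)f(W)]\le\pi_0L_0+\sum_j\pi_j(L_j-L_{j-1})\le\pi_nL_n\le\Pi\hat f(z).$$
If $\pi$ is non-increasing, apply the same argument to $\Omega\setminus W$ and the non-negative submodular function $X\mapsto f(\Omega\setminus X)$. $\Box$

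Define $\beta_0=0$, $\beta_1=1/2$, and $\beta_j=\min\{2/5,\,1/\sqrt j\}$ for $j\ge2$.

**Lemma 4.** *If $\nu\ge1$, Steps 4 and 5 give $\mathbb E[f(T)]\ge(1-\beta_h-9/\sqrt\nu)\,\hat f(z)$.*

*Proof:* Let $V=W$ if $k\le d$, and $V=R\setminus W$ otherwise. Then $N=|V|$ has mean $h$ and variance at most $h$. The variable $|R|$ has mean $l$ and variance at most $\nu$.

Condition on the thresholds $u$. If $|R|\ge l$, then $A$ arises from $W$ by deleting each item with probability $1-l/|R|$. Otherwise, it arises by adding each item with probability at most $(l-|R|)/(n-l)$.

Next, resizing $A$ within $S$ moves items between $B=S\cap V$ and $S\setminus B$ until $B$ has size $h$. We have $N-(|R|-l)^+\le|B|\le N$. There are two cases.

- If $|B|>h$, each item of $B$ is moved with probability at most $1-h/N$.
- If $|B|<h$, each item of $S\setminus B$ is moved with probability $(h-|B|)/(l-|B|)\le2(h-|B|)/l$, because $h\le l/2$.

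Let $\psi(j)=1-h/j$ for $j>h$, and $\psi(j)=0$ otherwise. Two applications of Fact 1 give $\mathbb E[f(T)\mid u]\ge(1-\ell)f(W)$, where
$$\ell=\psi(N)+\frac{2(h-N)^+}{l}+\frac{3(|R|-l)^+}{l}+\frac{(l-|R|)^+}{n-l}.\tag{6}$$

We apply Lemma 3 to each term of (6). A mean-zero variable $Z$ satisfies $\mathbb E[(Z+1)^+]\le1+\frac12\sqrt{\operatorname{Var}Z}$. Thus the last three terms contribute at most $(3/\sqrt l+6/\sqrt\nu)\hat f(z)\le9\hat f(z)/\sqrt\nu$ to $\mathbb E[\ell f(W)]$.

If $h=0$, then $N=0$ and the first term vanishes. For $h\ge1$, it remains to show that $\mathbb E[\psi(N+1)]\le\beta_h$. The tangent to the concave function $1-h/(N+1)$ at $N=h$ gives $\psi(N+1)\le Y^+$, where
$$Y=\frac1{h+1}+\frac{h(N-h)}{(h+1)^2}.$$
If $h=1$, then $Y\ge0$ and $\mathbb E[Y]=1/2$. In general,
$$\mathbb E[Y^+]\le\frac{\mathbb E[Y]+\sqrt{\mathbb E[Y^2]}}2\le\frac{1+\sqrt{1+h^3/(h+1)^2}}{2(h+1)}.$$
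For $h=2$ this is below $2/5$. For $h\ge3$ it is at most $\frac{1+\sqrt{h+1}}{2(h+1)}\le\min\{3/8,1/\sqrt h\}$. $\Box$

Lemmas 2 and 4 show that every $C$-plan yields
$$\mathbb E\Big[\sum_if_i(T_i)\Big]\ge\Big(1-\beta_h-\frac9{\sqrt\nu}-\epsilon\Big)\frac{\mathrm{OPT}}C.\tag{7}$$

We now build a plan on $\mathcal P_\le$. A user can discard only $d$ items of the summary, which may be too few to remove everything that the user does not want. We spend these discards on reducing the probability of each unwanted item to a common level $q$.

**Lemma 5.** *Let $\mathbf x\in\mathcal P_\le$, $\lambda>0$ and $g(y)=y/(\lambda+y)$. Suppose that $\max\{l/n,(1+2\lambda)^{-2}\}\le q<1$ and that*

*(a) $|g(x)|\le l$, and $|g(x^i)|\le k$ for all $i$;*

*(b) $\sum_e(g(x_e)-q)^+\le d$.*

*Then we can compute vectors satisfying (5) and (3) with $C=(1+\lambda)/(1-q)$.*

*Proof:* By (a) and $qn\ge l$, there is a point $s$ with $|s|=l$ on the segment from $g(x)$ to $g(x)\vee q\mathbf 1$. By (b), $|s\wedge q\mathbf 1|\ge l-d=k$. So there is a point $z^i$ with $|z^i|=k$ on the segment from $g(x^i)$ to $g(x^i)\vee(s\wedge q\mathbf 1)$. Both endpoints are at most $s$, which proves (5).

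Put $\mu=q(1+\lambda)/(1-q)$. Then $1+\lambda+\mu=C$ and $\mu/C=q$, and the lower bound on $q$ gives $\lambda\mu\ge1/4$. The right endpoint in (2) is therefore at least $q$ and at least $g(x^i_e)$. Hence $(x^i,z^i)$ satisfies (2), and Lemma 1 applies. $\Box$

*Proof of Theorem 1:* Put $\delta=d/l$ and $p=(1+\delta)/2=1-\frac k{2l}$, and note that $\nu=l$. Condition (a) always holds when $\lambda=1$. Condition (b) holds whenever $g(y)\le q+\delta y$ on $[0,1]$. Every pair $(\lambda,q)$ used below meets the lower bound on $q$ in Lemma 5.

*Case 1: $\delta\le1/5$, that is, $l\le5k/4$.* We construct a $p^{-2}$-plan by choosing between two pairs of parameters. First try $(\lambda,q)=(1,1-2p^2)$, for which $C=p^{-2}$. If (b) holds at $\mathbf x$, use this pair.

Suppose that (b) fails. Put $\theta=2p^2-\frac12=\delta(1+\delta/2)$, so that $\theta\le1.1\delta<1/4$. Let $w(y)=(3y-1)^+/(1+y)$. For $y\in[0,1]$,
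$$\frac y{1+y}-(1-2p^2)=\theta-\frac{1-y}{2(1+y)}\le\theta\,\frac{3y-1}{1+y}\le\theta w(y).$$
The failure of (b) thus implies $\theta\sum_ew(x_e)>\delta l$, and so
$$\sum_ew(x_e)>\frac{10}{11}\,l.\tag{8}$$

In this situation use $(\lambda,q)=(\frac{1-p}p,\,1-p)$, for which again $C=p^{-2}$. Now $g(1)=p$ and $g'(1)=p(1-p)\ge6/25>\delta$. Concavity gives $g(y)\le p-\delta(1-y)=q+\delta y$, which proves (b).

To prove (a), use $\lambda\ge2/3$, $9y^2\ge4(3y-1)^+$ and $2+3y\le\frac52(1+y)$ to obtain
$$g(y)\le\frac{3y}{2+3y}=\frac32y-\frac{9y^2}{2(2+3y)}\le\frac32y-\frac45w(y).$$
Together with (8), this gives $|g(x^i)|\le|g(x)|<\frac{17}{22}l<\frac45l\le k$. The plan is complete.

If $d\ge l^{2/3}$, then $\beta_h=O(l^{-1/3})$, and (7) proves the claim. If $d<l^{2/3}$, run the algorithm with $k$ replaced by $l$. This does not decrease $F(O)$, and it gives $C=4$ and $h=0$. Then give each user a uniformly random $k$-subset of $S$. By Fact 1, the ratio is at least $(1-\delta)/4-\epsilon-O(l^{-1/2})$. Finally, $(1-\delta)/4\ge p^2-\delta$ and $\delta<l^{-1/3}$.

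*Case 2: $1/5<\delta<1/2$.* Use $(\lambda,q)=(1,3/10)$. Then $g(y)\le(1+y)/4\le q+y/5$, so (b) holds. Here $1/C=7/20$ and $h=d>l/5$, and (7) proves the claim.

*Case 3: $\delta\ge1/2$.* Use $(\lambda,q)=(1,1/9)$. The tangent at $y=1/2$ gives $g(y)\le q+4y/9$, so (b) holds, and $1/C=4/9$. If $k\ge2$, then $\beta_h\le2/5$, and (7) proves the claim with $\gamma=4/15$.

If $k=1$, then $F$ is itself monotone and submodular. The greedy algorithm finds a summary with $F(S)\ge(1-1/e)F(O)$ (Nemhauser et al. 1978). A user who prefers the empty set receives a random item of $S$, which loses at most a $1/l$ fraction by Fact 1. $\Box$

### 3.2. Tightness of the results

We next show that $(1-\frac k{2l})^2$ is the true worst-case fraction for every value of $k/l$. Let
$$\gamma_{k,l}=\Big(1-\frac{\lfloor k/2\rfloor}l\Big)\Big(1-\frac{\lceil k/2\rceil}l\Big),$$
which differs from $(1-\frac k{2l})^2$ by at most $1/(4l^2)$.

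**Theorem 2.** *Suppose $l\ge2$ and $n\ge2l$. Every instance satisfies*
$$G(O^*)\ge\Big(1-\frac k{2(n-l)}\Big)\gamma_{k,l}\,F(O).$$
*There is an instance, consisting of directed cut functions, with $G(O^*)\le\frac l{l-1}\gamma_{k,l}\,F(O)$.*

*Proof:* We begin with the instance. Fix a set $O$ of $l$ items, and for each $a\in O$ create a user with
$$f_a(A)=\mathbf 1_{a\in A}\cdot|O\setminus A|.$$
Then $O$ maximizes $F$, with $F(O)=l(l-1)$. Suppose that a summary contains $j$ items of $O$. Only the $j$ corresponding users can obtain positive value, and each must keep at least $j-d$ items of $O$. The value of the summary under $G$ is therefore at most $j(l+d-j)$. The maximum of this expression over integers $j$ is $l^2\gamma_{k,l}$.

For the lower bound, order $O$ uniformly at random. Let $S$ consist of its first $l-\lfloor k/2\rfloor$ items and an independent uniformly random set $J$ of $\lfloor k/2\rfloor$ items outside $O$.

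Let $O_i\subseteq O$ be an optimal selection of at most $k$ items for user $i$, and put $X=O_i\cap S$. Let $Y$ consist of the first $(\lceil k/2\rceil-|X|)^+$ items of $O\setminus O_i$. At most $|X|$ of the first $\lceil k/2\rceil$ positions are occupied by $O_i$. Hence $Y$ exists and lies within these positions, so $Y\subseteq S$. Since $\lceil k/2\rceil\le|X\cup Y|\le k$, we can complete $X\cup Y$ to size $k$ with uniformly random items of $J$.

Given $|X|$, the set $X$ is a uniformly random subset of $O_i$ of that size. Given $X$, the set $Y$ is a uniformly random subset of $O\setminus O_i$ of the prescribed size. By Fact 1,
$$\mathbb E\big[f_i(X\cup Y)\,\big|\,|X|\big]\ge\frac{|X|}{|O_i|}\Big(1-\frac{|Y|}{l-|O_i|}\Big)f_i(O_i),$$
where a factor with a zero denominator is read as $1$.

The two factors have means at least $1-\lfloor k/2\rfloor/l$ and $1-\lceil k/2\rceil/l$. Both are non-decreasing functions of $|X|$, so their covariance is non-negative. Hence $\mathbb E[f_i(X\cup Y)]\ge\gamma_{k,l}f_i(O_i)$. Given $X\cup Y$, the completion adds each item with probability at most $k/(2(n-l))$. Applying Fact 1 once more and summing over $i$ proves the bound. $\Box$

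The instance shows that no algorithm can improve the leading term of Theorem 1 for any $k/l\ge4/5$, nor its worst-case value $1/4$. It also has $G(O)=ld$, so the unique optimal summary with trimming has value zero without trimming when $k=l$.

Some restriction on $l/k$ in Theorem 1 is necessary. For $l\ge1.6k$ we have $(1-\frac k{2l})^2>0.472$, and returning such a solution for $m=1$ would contradict the hardness result of Aggarwal and Lu (2026). We have not determined the best polynomial-time fraction for $l>5k/4$.

### 3.3. Enhanced results for the exact-size benchmark

Against $G(O^*)$, a different plan gives a better ratio and needs no assumption on $n$.

**Theorem 3.** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm returns a solution with*
$$\mathbb E\Big[\sum_if_i(T_i)\Big]\ge\big((1-\beta_h)\rho-\epsilon\big)G(O^*),$$
*where $\rho\ge4/9$ is given by (1). In particular, the ratio is always at least $2/9-\epsilon$, and it is $\rho-\epsilon$ when $l=k$.*

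Each user will apply a different map to their guess, chosen to preserve its size. We must show that the resulting vectors still fit in one summary. This holds if the maps are ordered and have slopes in $[0,1]$.

**Lemma 6.** *There is a $(1/\rho)$-plan on $\mathcal P_=$.*

*Proof:* Take $\lambda$ as in (1), and put $\kappa=1-\lambda\le1/2$ and $\mu=1/(4\lambda)$. Then $1+\lambda+\mu=1/\rho$. The concave function $g(y)=y/(\lambda+y)$ satisfies $g(\kappa)=\kappa$ and $g'(\kappa)=\lambda$. Define
$$\phi_0(y)=\begin{cases}\kappa+\lambda(y-\kappa)&\text{if }y\le\kappa,\\ g(y)&\text{if }y\ge\kappa,\end{cases}\qquad\quad\phi_1(y)=\frac{y+\mu}{1+\lambda+\mu}.$$
The function $\phi_0$ is concave and is at least $g$, and $\phi_1$ is its tangent at $y=1/2$. Thus $g\le\phi_0\le\phi_1$. The maps $\phi_t=(1-t)\phi_0+t\phi_1$, for $t\in[0,1]$, take values in the intervals (2). They have slopes in $[0,1]$, and any two of them are pointwise comparable.

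Suppose $k\le n/2$, so that $k=\kappa n$. By Jensen's inequality,
$$|\phi_0(x^i)|\le n\phi_0(\kappa)=k\le n\phi_1(\kappa)=|\phi_1(x^i)|.$$
Solving a linear equation gives $t_i\in[0,1]$ with $|\phi_{t_i}(x^i)|=k$. Put $\varphi_i=\phi_{t_i}$ and $z^i=\varphi_i(x^i)$. Lemma 1 gives (3).

Suppose $k>n/2$, so that $|\mathbf 1-x^i|=\kappa n$. Choose $t_i$ in the same way for the vector $\mathbf 1-x^i$, and put $\varphi_i(y)=1-\phi_{t_i}(1-y)$ and $z^i=\varphi_i(x^i)$. Again $|z^i|=k$. Apply Lemma 1 to $A\mapsto f_i(\Omega\setminus A)$ at $(\mathbf 1-x^i,\mathbf 1-z^i)$. Negating the resulting vector $v$ gives (3).

In both cases the maps $\varphi_i$ have slopes in $[0,1]$ and are pointwise comparable. Let $\varphi_j$ be the largest. Then $z^i\le\varphi_j(x)$ for every $i$. Since $x^j\le x$,
$$|\varphi_j(x)|\le|\varphi_j(x^j)|+|x-x^j|=k+(l-k)=l.$$
Any $s$ with $\varphi_j(x)\le s\le\mathbf 1$ and $|s|=l$ now satisfies (5). $\Box$

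*Proof of Theorem 3:* Let $\nu_0=\lceil81/\epsilon^2\rceil$. If $\nu\ge\nu_0$, then Lemma 6 and (7) give the ratio $(1-\beta_h)\rho-\epsilon$. If $l\le\nu_0/\epsilon$, we enumerate all summaries and all selections within them, and obtain an optimal solution.

In the remaining case $n-l<\nu_0<\epsilon l$, so there are polynomially many summaries. For each summary $S$ and each user, we solve the one-function instance with ground set $S$ in which both sizes equal $k$. If $\min\{k,l-k\}<\nu_0$, we do so exactly by enumeration. Otherwise the first case of this proof applies to that instance, with $h=0$. We return the best solution found.

For $S=O^*$, the expected value is at least $(\rho'-\epsilon)G(O^*)$, where $\rho'$ is given by (1) with $k/l$ in place of $k/n$. The expression (1) is $1$-Lipschitz in $k/n$, and $|k/l-k/n|\le\epsilon$. Hence $\rho'\ge\rho-\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\Box$

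By complementing all sets, Theorem 3 also applies when a platform fixes $n-l$ items for all users and each user adds exactly $d$ more. This is the non-monotone, exact-size form of the submodular meta-learning problem of Adibi et al. (2020).

At $k=n/2$, the limiting ratio $\rho=1/2$ is optimal, because the hard instances of Feige et al. (2011) have an optimal set of size $n/2$. Over all densities, adding dummy items transfers the $0.4705$ hardness bound to the exact-size problem, already for $l=k$. The gap between $4/9$ and that bound remains open, and we have not optimized the constants for bounded $k$ or $l-k$.
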